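\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newenvironment{pf}{\medskip\noindent{\bf Proof.}}{\hfill$\square$\medskip}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\s}{\sigma}
\newcommand{\D}{\Delta}
\newcommand{\e}{\epsilon}
\newcommand{\la}{\lambda}

\title{Undecidability of Causal Control with\\
Two Non-Strict $H_\infty$ Bounds\\
and the associated Minimax Calculus}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
No algorithm can decide whether a discrete time linear plant admits a
causal, possibly nonlinear, controller meeting two non-strict $\ell^2$
gain bounds, even when all dimensions are fixed. When a third gain is
minimized subject to two such bounds, no algorithm can distinguish the
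optimal value $0$ from the optimal value $1$. On the positive side, we
describe all finite horizon consequences of finitely many conditional
integral quadratic constraints, provided that each is concave in the
output and their sum is strictly concave.
\end{abstract}

\subsubsection*{Notation and Terminology}
Time ranges over $\ZZ_+=\{0,1,2,\dots\}$. We write $\ell_m$ for the
space of all sequences $\ZZ_+\to\RR^m$, and $\ell^2_m$ for the square
summable ones, with norm $\|\cdot\|$. Signals are taken to be zero at
time $-1$. The Euclidean norm is $|\cdot|$, a prime denotes
transposition, and $\Lambda=(0,\infty)^N$. A {\sl controller} is any map
$\D:\ell^2_k\to\ell^2_q$ such that $(\D v)(t)$ depends only on
$v(0),\dots,v(t)$. It need not be linear or time invariant.

\section{Conditional and Complete IQC}

Integral quadratic constraints (IQC) \cite{MR} are stated on the
infinite horizon, while dissipation arguments need inequalities which
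hold at every finite time. Megretski \cite{Meg} passes from the first
kind (``conditional'') to the second (``complete'') by means of a
quadratic game played on the future of the signals, and gives sufficient
conditions for this to succeed. Seiler \cite{Sei}, and Scherer and
Veenman \cite{SV}, obtain finite horizon inequalities from Riccati
equations.

These general results treat one quadratic form at a time. Applications
involve several forms, and the usual remedy is to work with their
weighted sums. For strictly feasible time invariant inequalities between
square summable signals, the S-procedure theorem of \cite{MT} shows that
this loses nothing. We ask what the exact theory is when the signals are
the input and the output of a {\sl causal} system.

Under a concavity assumption, the answer has three parts. For one
constraint the game of \cite{Meg} is exact (Theorem~\ref{one}). For
several constraints, an exact answer is obtained by alternating weighted
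sums with one-step minimax operations (Theorem~\ref{calc}). Already for
two constraints, this infinite process cannot be replaced by any
algorithm (Theorems \ref{two} and~\ref{gap}). The last two theorems are
the main results, and are stated in the language of $H_\infty$ control.
All proofs are collected in the Appendix.

\subsection{The Setup}
Fix a Schur matrix $A\in\RR^{n,n}$, matrices $B_1\in\RR^{n,k}$,
$B_2\in\RR^{n,q}$, and a vector $\s=(\s_1,\dots,\s_N)$ of quadratic
forms in $(x,v,w)\in\RR^n\times\RR^k\times\RR^q$. We abbreviate
$x_+=Ax+B_1v+B_2w$. For $a\in\RR^n$, $v\in\ell^2_k$, $w\in\ell^2_q$ let
\[
g_i(a,v,w)=\sum_{t=0}^\infty\s_i(x(t),v(t),w(t)),\qquad
x(t+1)=x_+(t),\quad x(0)=a .
\]
Put $\s_\la=\sum\la_i\s_i$ and $g_\la=\sum\la_ig_i$. Throughout this
section we assume that, for some $\e_0>0$,
\begin{equation}\label{conc}
g_i(0,0,w)\le0\quad(1\le i\le N),\qquad
\sum_{i=1}^Ng_i(0,0,w)\le-\e_0\|w\|^2\qquad\forall\ w\in\ell^2_q .
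\end{equation}
In the frequency domain notation of \cite{Meg}, each block $\Pi_{22}$ is
negative semidefinite on the unit circle, and their sum is negative
definite there. Nothing is assumed about the other blocks. By
\eqref{conc}, for each $\la\in\Lambda$ there are $C,\delta>0$ with
\begin{equation}\label{coer}
g_\la(a,v,w)\le C(|a|^2+\|v\|^2)-\delta\|w\|^2,
\end{equation}
and
\[
\phi_\la(a,v)=\max_{w\in\ell^2_q}g_\la(a,v,w),\qquad
S_\la(a)=\phi_\la(a,0)
\]
are continuous quadratic forms.

As in \cite{Meg}, a non-empty set $\D\subset\ell_k\times\ell_q$ is a
{\sl weakly causally stable system} if it has the following property.
Whenever $(v,w)\in\D$, $T\ge0$, and $v_*\in\ell^2_k$ agrees with $v$ up
to time $T$, the set $\D$ contains square summable pairs which agree
with $(v,w)$ up to time $T$ and whose inputs are arbitrarily close to
$v_*$ in $\ell^2_k$. The graph of a controller is an example. Such a
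system satisfies the {\sl conditional IQC} with data $a\in\RR^n$,
$\kappa\in\RR^N$ when
\begin{equation}\label{iqc}
g_i(a,v,w)\ge-\kappa_i\quad(1\le i\le N)\qquad
\forall\ (v,w)\in\D\cap(\ell^2_k\times\ell^2_q).
\end{equation}
In \cite{Meg}, $\kappa$ may also depend on $(v(0),w(0))$. That case
reduces to \eqref{iqc}, because the trajectories sharing a given value
at time $0$ again form a weakly causally stable system.

We call $\s$ {\sl realizable} if some controller satisfies \eqref{iqc}
with $a=0$, $\kappa=0$. By \eqref{coer}, such a controller has finite
gain. Given $a$ and $\kappa$, a finite record $(v(t),w(t))_{t=0}^T$ is
{\sl admissible} if it begins a trajectory of some weakly causally stable
system satisfying \eqref{iqc}. A finite horizon inequality is a
consequence of \eqref{iqc} exactly when all admissible records satisfy
it. These records will be described through the vector of running sums
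\[
c(t)=\kappa+\sum_{\tau<t}\s(x(\tau),v(\tau),w(\tau))\in\RR^N .
\]

\subsection{One Constraint}
For $N=1$ consider the upper value
\[
U(a)=\inf_{v\in\ell^2_k}\ \max_{w\in\ell^2_q}\ g_1(a,v,w)
\in[-\infty,\infty).
\]

\begin{thm}\label{one}
Let $N=1$ and assume \eqref{conc}. Then $\s$ is realizable if and only
if $U(0)=0$. In that case, for all $a,\kappa$, a record is admissible if
and only if $c(t)+U(x(t))\ge0$ for $1\le t\le T+1$.
\end{thm}

This statement is included for comparison. Its necessity part is the
argument of \cite{Meg,Sei}, and the realizability criterion is a form of
classical full information $H_\infty$ theory \cite{BB}.

\subsection{A Counterexample}\label{sec:ex}
With two constraints, it is not enough to apply Theorem~\ref{one} to all
weighted sums. Let $v=(v_1,v_2)\in\RR^2$, $x(t)=v(t-1)$,
$w=(w_1,w_2)\in\RR\times\RR^2$, and
\[
\s_s=2w_s'e_s-|w|^2-\tfrac14v_2^2\quad(s=1,2),\qquad
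e_1=v_2,\quad e_2=(v_1,\ v_2-x_1).
\]
Then $\|v_2\|^2=\|e_1\|^2$ and $\|v_2\|^2\le2\|e_2\|^2$. For weights
with $\la_1+\la_2=1$, the linear law $w_s=\la_se_s$ gives
\[
g_\la=\la_1^2\|e_1\|^2+\la_2^2\|e_2\|^2-\tfrac14\|v_2\|^2
\ge(\tfrac13-\tfrac14)\|v_2\|^2\ge0 .
\]
Thus every weighted sum is realizable.

Suppose that one controller satisfied both constraints. If $v(0)=(1,0)$
is followed by zeros, then $e_1\equiv0$ and $g_1=-\|w\|^2$, so $w(0)=0$.
By causality, $w(0)=0$ also when $v(0)=(1,0)$ is followed by
$v(1)=(0,1)$ and then by zeros. For that input $e_2(t)=0$ for $t\ge1$,
hence $g_2=-\|w\|^2-\frac14<0$, a contradiction.

\subsection{A Minimax Calculus for Several Constraints}
Consider pairs $(\la,P)$, where $\la\in\Lambda$ and $P$ is a quadratic
form on $\RR^n$. A pair stands for the inequality
$\la'c(t)+P(x(t))\ge0$, which is a finite horizon IQC with terminal cost
in the sense of \cite{SV}. Let
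\begin{equation}\label{h}
h_{\la,P}(x,v)=\max_{w\in\RR^q}\{\s_\la(x,v,w)+P(x_+)\},
\end{equation}
and call the pair {\sl consistent} when $h_{\la,P}(0,v)\ge0$ for all
$v\in\RR^k$. Define $\K$ as the smallest set of pairs such that
\begin{itemize}
\item[(K1)] $(\la,S_\la)\in\K$ for all $\la\in\Lambda$;
\item[(K2)] $\K$ is closed under sums and positive multiples;
\item[(K3)] if $(\la,P)\in\K$ is consistent and $\e>0$, then
$(\la,P_\e)\in\K$, where
\[
P_\e(x)=\min_{v\in\RR^k}\{h_{\la,P}(x,v)+\e|v|^2\}.
\]
\end{itemize}
We show in the Appendix that the function maximized in \eqref{h} is
strictly concave for every pair generated by these rules, so that
$h_{\la,P}$ and $P_\e$ are well defined quadratic forms.

\begin{thm}\label{calc}
Assume \eqref{conc}. The following conditions are equivalent:
\begin{itemize}
\item[(a)] $\s$ is realizable;
\item[(b)] some weakly causally stable system satisfies \eqref{iqc} for
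some $a,\kappa$;
\item[(c)] every pair in $\K$ is consistent.
\end{itemize}
When they hold, for all $a,\kappa$, a record is admissible if and only if
\begin{equation}\label{hard}
\la'c(t)+P(x(t))\ge0\qquad\forall\ (\la,P)\in\K,\quad1\le t\le T+1 .
\end{equation}
\end{thm}

Rule (K3) is one step of a Riccati recursion. What goes beyond the
weighted sum method is that it may be applied to sums of terminal costs
obtained with different weights. Running sums used as a state, and
convexification over the weights, are familiar from games with vector
payoffs and with incomplete information \cite{Bla,AM}.

\section{An Undecidability Theorem}

Consider a plant whose only memory is the previous disturbance:
\begin{equation}\label{plant}
z_i(t)=C_iv(t-1)+D_iv(t)+F_iw(t),\qquad w=\D v .
\end{equation}
Here $v$ is the measured disturbance, $w$ is the control, and the $z_i$
are performance outputs. Let $J_i(\D)\in[0,\infty]$ be the closed loop
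$\ell^2$ gain from $v$ to $z_i$. The bound $J_i(\D)\le1$ is the
conditional IQC defined by $|v|^2-|z_i|^2$, with $a=0$, $\kappa=0$.

A single bound, with $F_1$ of full column rank, gives a decidable
problem. Indeed, the optimal gain is attained by Theorem~\ref{one}. It
equals the infimum over linear controllers \cite{KP,BB}, which is
described by linear matrix inequalities \cite{GA}, so Tarski's decision
procedure \cite{Tar} applies. Several bounds give the multi-objective,
or multidisk, $H_\infty$ problem, which is usually studied over linear
controllers \cite{SGC,AN}. Undecidability is known for switched linear
systems \cite{BT}. The plant \eqref{plant}, however, has no switching,
uncertainty or nonlinearity, and the set of controllers meeting the
bounds is convex.

\subsection{Two Gain Bounds}

\begin{thm}\label{two}
No algorithm can decide, given a plant \eqref{plant} with $k=31$, $q=62$
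and rational coefficients, whether some controller achieves
\[
J_1(\D)\le1,\qquad J_2(\D)\le1 .
\]
More precisely, no algorithm can distinguish between these two cases:
\begin{itemize}
\item[(a)] both bounds are met by a law $w(t)=\psi(v(t-1),v(t))$, where
$\psi$ is globally Lipschitz and positively homogeneous of degree one;
\item[(b)] there is no controller and no $\kappa\in\RR$ such that
$\|z_i\|^2\le\|v\|^2+\kappa$ for $i=1,2$ and all $v\in\ell^2_k$.
\end{itemize}
This remains true for plants in which the outputs have fixed dimension,
$F_1,F_2$ have full column rank, and each weighted bound
$\la_1\|z_1\|^2+\la_2\|z_2\|^2\le\|v\|^2$, with $\la_i\ge0$ and
$\la_1+\la_2=1$, is met by some linear time invariant controller.
\end{thm}

The problem is therefore undecidable for every class of controllers
which contains the laws in (a).

The proof iterates the mechanism of Section~\ref{sec:ex}. A controller
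can earn a surplus of order $\min\{|e_1|,|e_2|\}^2$ in both constraints.
It can earn nothing while the disturbance satisfies, at each time, one
of the two linear equations $e_1=0$, $e_2=0$ and is able to continue with
that equation forever. The disturbance can thus run a switched linear
system which the controller is unable to oppose. We let that system
search for a solution of a Post correspondence problem.

\subsection{Constrained Optimization}
Theorem~\ref{two} concerns an exact threshold. For constrained
optimization, even a rough approximation is impossible.

\begin{thm}\label{gap}
Consider plants \eqref{plant} with $k=33$, $q=68$, rational
coefficients, and outputs $z_0,z_1,z_2$, such that the zero controller
gives $J_i\le1$ for $i=0,1,2$. Let
\[
J_*=\inf\{J_0(\D):\ J_1(\D)\le1,\ J_2(\D)\le1\}.
\]
No algorithm can distinguish the case $J_*=1$ from the case in which
$J_*=0$ is attained by a law of the form in Theorem~\ref{two}(a).
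\end{thm}

In other words, one cannot decide whether control can remove the
disturbance from $z_0$ completely, or cannot improve on doing nothing.

\subsection{Consequences for IQC Analysis}
There is no analog of the KYP Lemma for realizability of two IQC.
Solvability of a finite system of matrix inequalities, Riccati equations
and rational frequency conditions, with rational coefficients, is
decidable by \cite{Tar}. Hence no such system, computed from the data,
can be equivalent to realizability.

It is also undecidable whether two conditional IQC imply a given
complete IQC, i.e.\ a lower bound for the partial sums of a form $\s_0$.
For $\s_0=-|v|^2$ the implication holds exactly when no weakly causally
stable system satisfies the two constraints.

In case (b) of Theorem~\ref{two}, Theorem~\ref{calc} always supplies a
finite proof of infeasibility, namely a derivation of an inconsistent
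pair. Its length has no computable bound. Indeed, for the plants
\eqref{plant} we have $S_\la(a)=\max_w\s_\la(a,0,w)$, so the existence of
such a derivation of a given length is decidable by \cite{Tar}.

Our construction uses the non-strict inequalities in an essential way.
No undecidability is claimed for strict bounds, for continuous time
plants, or for the class of linear controllers.

\section{Appendix}
We prove the statements of Section 1 first, and then the undecidability
theorems.

\subsection{Auxiliary Statements}

\begin{lem}\label{common}
Let $\mathcal F$ be a family of quadratic polynomials on $\RR^q$ with
negative definite quadratic parts. If every finite convex combination of
its members has a non-negative maximum, then there is a $w$ such that
$f(w)\ge0$ for all $f\in\mathcal F$.
\end{lem}

\begin{pf}
The sets $\{f\ge0\}$ are compact, so it suffices to treat finitely many
$f_j$. Let $w$ maximize $\min_jf_j$. The optimality condition gives
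convex weights $\theta_j$, supported on the active indices, with
$\sum\theta_j\nabla f_j(w)=0$. Then $w$ maximizes $\sum\theta_jf_j$, and
$\min_jf_j(w)=\sum\theta_jf_j(w)\ge0$.
\end{pf}

\begin{lem}\label{inv}
Assume \eqref{conc}. Let $\Omega\subset\RR^n\times\RR^N$ contain
$(0,0)$, and suppose that for every $(x,c)\in\Omega$
\begin{itemize}
\item[(i)] $\la'c+S_\la(x)\ge0$ for all $\la\in\Lambda$;
\item[(ii)] for each $v\in\RR^k$ there is a $w\in\RR^q$ with
$(x_+,c+\s(x,v,w))\in\Omega$.
\end{itemize}
Then $\s$ is realizable, and every record with $(x(t),c(t))\in\Omega$
for $1\le t\le T+1$ is admissible.
\end{lem}

\begin{pf}
Consider any trajectory with $v\in\ell^2_k$ and $(x(t),c(t))\in\Omega$
for all $t\ge1$. Fix $\la\in\Lambda$. Let $(v^t,w^t)$ agree with $(v,w)$
before time $t$, and continue with zero input and with the maximizer
defining $S_\la(x(t))$. By (i),
\[
0\le\la'c(t)+S_\la(x(t))=\la'\kappa+g_\la(a,v^t,w^t).
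\]
Now \eqref{coer} bounds $\sum_{\tau<t}|w(\tau)|^2$ uniformly in $t$.
Hence $w\in\ell^2_q$ and $x(t)\to0$. Letting $t\to\infty$ in (i) gives
$\la'\kappa+g_\la(a,v,w)\ge0$ for all $\la\in\Lambda$, and therefore
$g_i(a,v,w)\ge-\kappa_i$ for all $i$.

Choose a feedback $w=\omega(x,c,v)$ according to (ii). Started at
$(0,0)$, it is a controller realizing $\s$. Given a record as in the
statement, define a system as follows. Its inputs are all $v\in\ell_k$
with the recorded value $v(0)$. Its output follows the record as long as
$t\le T$ and the input has followed the record, and is given by $\omega$
from then on. All its trajectories stay in $\Omega$ for $t\ge1$. By the
previous paragraph, it is weakly causally stable and satisfies
\eqref{iqc}.
\end{pf}

The next lemma is the continuation argument from the proof of
\cite[Theorem~2.2]{Meg}.

\begin{lem}\label{nec}
Assume \eqref{conc}. Along every trajectory of a weakly causally stable
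system satisfying \eqref{iqc},
\[
\la'c(t)+\phi_\la(x(t),\tilde v)\ge0\qquad
\forall\ t\ge1,\ \la\in\Lambda,\ \tilde v\in\ell^2_k .
\]
\end{lem}

\begin{pf}
There are square summable trajectories which agree with the given one
before time $t$, and whose inputs from time $t$ on, denoted
$\tilde v_j$, converge to $\tilde v$. By \eqref{iqc},
$\la'c(t)+\phi_\la(x(t),\tilde v_j)\ge0$. It remains to use continuity
of $\phi_\la$.
\end{pf}

\subsection{Minimax Calculus Proofs}

\subsubsection{Proof of Theorem \ref{one}}
Write $\phi,S$ for $\phi_\la,S_\la$ with $\la=1$. Realizability gives
$\phi(0,v)\ge0$ for all $v$, i.e.\ $U(0)=0$. The condition on records is
necessary by Lemma~\ref{nec}.

Conversely, let $U(0)=0$, so that $\phi(a,\cdot)$ is convex for every
$a$. We apply Lemma~\ref{inv} to $\Omega=\{(x,c):\ c+U(x)\ge0\}$.
Condition (i) holds since $U\le S$. For (ii), fix $(x,c)\in\Omega$ and
$v\in\RR^k$, and consider the functions
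\[
f_{\tilde v}(w)=c+\s(x,v,w)+\phi(x_+,\tilde v),\qquad
\tilde v\in\ell^2_k .
\]
Their quadratic part is $\s(0,0,w)+S(B_2w)\le-\e_0|w|^2$. Also,
$\max f_{\tilde v}=c+\phi(x,(v,\tilde v))\ge0$, where $(v,\tilde v)$
denotes concatenation. By convexity in $\tilde v$, every convex
combination of these functions majorizes one of them.
Lemma~\ref{common} gives a $w$ with $f_{\tilde v}(w)\ge0$ for all
$\tilde v$, which is (ii).

\subsubsection{Proof of Theorem \ref{calc}}
{\sl The rules are well defined.} We show, by induction over (K1)--(K3),
that every generated pair satisfies
\begin{equation}\label{neg}
\sum_{t=0}^{T}\s_\la(x(t),0,w(t))+P(x(T+1))<0
\end{equation}
whenever $T\ge0$, $x(0)=0$, $v\equiv0$ and $(w(0),\dots,w(T))\ne0$. The
case $T=0$ is the strict concavity needed in \eqref{h}. For (K1),
inequality \eqref{neg} follows from \eqref{conc}, and (K2) clearly
preserves it. In (K3) we have $P_\e(x)\le h_{\la,P}(x,0)$. Hence the left
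side of \eqref{neg} for $P_\e$ is at most the left side for $P$ on a
horizon one step longer, with $w(T+1)$ the maximizer in \eqref{h}.

\medskip\noindent
{\sl (a)$\Rightarrow$(b)$\Rightarrow$(c), and necessity of
\eqref{hard}.} The first implication is immediate. Take a system as in
(b), and call a pair {\sl valid} if $\la'c(t)+P(x(t))\ge0$ for $t\ge1$
along all of its trajectories. The pairs in (K1) are valid by
Lemma~\ref{nec}, and (K2) preserves validity.

Let $(\la,P)\in\K$ be valid. Fix a trajectory, a time $t\ge1$, and
$\bar v\in\RR^k$. By weak causal stability, there are trajectories which
agree with the fixed one before time $t$, and whose inputs at time $t$
tend to $\bar v$. Using validity at time $t+1$ along these trajectories,
and passing to the limit, we get
\[
\la'c(t)+h_{\la,P}(x(t),\bar v)\ge0 .
\]
Since $\bar v$ is arbitrary, the quadratic part $h_{\la,P}(0,\bar v)$ is
non-negative, so the pair is consistent. The same inequality shows that
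$(\la,P_\e)$ is valid. By induction, all pairs in $\K$ are valid and
consistent.

\medskip\noindent
{\sl (c)$\Rightarrow$(a), and sufficiency of \eqref{hard}.} We apply
Lemma~\ref{inv} to
\[
\Omega=\{(x,c):\ \la'c+P(x)\ge0\ \ \forall\ (\la,P)\in\K\}.
\]
Condition (i) follows from (K1). For (ii), fix $(x,c)\in\Omega$ and
$v\in\RR^k$, and put
\[
f_{\la,P}(w)=\la'c+\s_\la(x,v,w)+P(x_+),\qquad(\la,P)\in\K .
\]
By (c) and (K3), for every $\e>0$,
\[
\max f_{\la,P}=\la'c+h_{\la,P}(x,v)\ge\la'c+P_\e(x)-\e|v|^2\ge-\e|v|^2 .
\]
So every maximum is non-negative. The family is closed under convex
combinations by (K2), and Lemma~\ref{common} yields (ii).

\subsection{Undecidability Proofs}

\subsubsection{The Correspondence Problem}
An instance of the Post correspondence problem with five pairs consists
of words $\alpha_1,\beta_1,\dots,\alpha_5,\beta_5$ over a finite
alphabet, which may be taken to be $\{1,2\}$. A {\sl solution} is a
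sequence $j_1,\dots,j_m$, with $m\ge1$, such that
$\alpha_{j_1}\cdots\alpha_{j_m}=\beta_{j_1}\cdots\beta_{j_m}$. Neary
\cite{Nea} proved that the existence of a solution is undecidable.

We encode words by matrices in the manner of Paterson \cite{Pat}. Let
$|\alpha|$ be the length of a word, and $[\alpha]$ the integer it
represents in base $3$. Since the digit $0$ is not used, distinct words
give distinct integers. For $\xi\in\RR^4$ define
\[
M_j\xi=\big(3^{|\alpha_j|}\xi_1+[\alpha_j]\xi_4,\ \
3^{|\beta_j|}\xi_2+[\beta_j]\xi_4,\ \ \xi_4,\ \ \xi_4\big),\qquad
H\xi=(\xi_3,\ \xi_1-\xi_2),
\]
and let $b=(0,0,0,1)$. Then $Hb=0$ and, for $m\ge1$,
\begin{equation}\label{code}
HM_{j_m}\cdots M_{j_1}b=
\big(1,\ [\alpha_{j_1}\cdots\alpha_{j_m}]-[\beta_{j_1}\cdots\beta_{j_m}]\big).
\end{equation}

\subsubsection{A Linear System with Two Modes}
Write vectors $p\in\RR^{31}$ as $p=(r;\ \xi^0,\dots,\xi^6;\ y)$, with
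$r\in\RR$, $\xi^j\in\RR^4$, and $y=(y_1,y_2)\in\RR^2$. Define
\begin{align*}
A_1p&=\rho\,\big(0;\ \ 0,\xi^0,\dots,\xi^5;\ \ 0\big),\\
A_2p&=\rho\,\Big(0;\ \ br+\sum_{j=1}^5M_j\xi^j,\ 0,\dots,0;\ \ H\xi^6\Big),
\end{align*}
where $\rho>0$ is a rational number making both operator norms at most
$1/2$. Let $E_1=I$, and let $E_2$ be the projection which sets $r$ to
zero. Note that $E_sA_s=A_s$. For a signal $p$ put
\begin{equation}\label{res}
e_s(t)=E_sp(t)-A_sp(t-1),\qquad s=1,2 .
\end{equation}
We call $p$ a {\sl run} with modes $s(t)\in\{1,2\}$ when $e_{s(t)}(t)=0$
for all $t\ge0$. Mode 1 shifts the registers $\xi^j$ and forces
$r(t)=0$. Mode 2 reads the registers and leaves $r(t)$ free.

\begin{lem}\label{runs}
The runs have the following properties.
\begin{itemize}
\item[(a)] If $s(t)=1$, or $t=0$, or $s(t)=s(t-1)$, then $y(t)=0$.
\item[(b)] If the instance has no solution, then $|y_1(t)|\le|y_2(t)|$
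along every run.
\item[(c)] If it has a solution, there are a run and a time $T$ such
that $y_2\equiv0$, $y_1(T)\ne0$, $y_1(t)=0$ for $t\ne T$, and $p(t)=0$
for $t>T$. The modes after time $T$ can be chosen arbitrarily.
\item[(d)] For every $p\in\ell^2_{31}$ and every sequence of modes there
is a run $\tilde p$ with these modes such that
$\|p-\tilde p\|^2\le4\sum_t|e_{s(t)}(t)|^2$.
\end{itemize}
\end{lem}

\begin{pf}
(a) Mode 1 sets $y=0$. Mode 2 sets $y(t)=\rho H\xi^6(t-1)$, and $\xi^6$
vanishes at time $-1$ and after every step in mode 2.

(b) We claim that at each time at most one register $\xi^j$ is non-zero,
and that it is a real multiple of a vector $M_{j_m}\cdots M_{j_1}b$ with
$m\ge0$. A step in mode 1 preserves this property. If $r(t-1)\ne0$, then
$s(t-1)=2$, so $\xi^1(t-1)=\dots=\xi^6(t-1)=0$. Hence
$br+\sum M_j\xi^j$ has at most one non-zero term, and a step in mode 2
preserves the property as well. Therefore $y(t)$ is zero or a multiple
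of a vector \eqref{code}. The second entry of that vector is a non-zero
integer.

(c) Given a solution $j_1,\dots,j_m$, use the modes
\[
2,\ 2,\ \ 1^{j_1},2,\ \ \dots,\ \ 1^{j_m},2,\ \ 1^6,2
\]
at times $0,\dots,T$, where $1^j$ denotes $j$ steps in mode 1. Take
$r(0)=1$, and $r(t)=0$ afterwards. Then $\xi^0(1)=\rho b$, and each block
$1^j,2$ with $j\le5$ multiplies $\xi^0$ by $\rho^{j+1}M_j$. We have
$y(t)=0$ for $t<T$, and $y(T)=(\rho^T,0)$ by \eqref{code}. The other
components of $p(T)$ vanish, so $A_1p(T)=A_2p(T)=0$.

(d) With $s=s(t)$, let $\tilde p(t)=A_s\tilde p(t-1)+(I-E_s)p(t)$. This
is a run, and
\[
(p-\tilde p)(t)=A_s\,(p-\tilde p)(t-1)+e_s(t).
\]
The bound follows since the norm of $A_s$ is at most $1/2$.
\end{pf}

\subsubsection{The Basic Pair of Forms}
For $w_1,w_2\in\RR^{31}$ define two quadratic forms in
$(p(t-1),p(t),w_1,w_2)$ by
\[
\s^0_s=2w_s'e_s-|w_1|^2-|w_2|^2+\tfrac1{16}y_2^2,\qquad s=1,2,
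\]
where $e_s$ is given by \eqref{res} and $y=y(t)$. Consider the control law
\begin{equation}\label{law}
w_s=\tfrac12\cdot\big(\text{the projection of $e_s$ onto the ball
$\{e:\ |e|\le|e_{3-s}|\}$}\big).
\end{equation}
Projection onto a centered ball is Lipschitz in the point and in the
radius. Hence \eqref{law} is a globally Lipschitz, positively homogeneous
function of $(p(t-1),p(t))$.

\begin{lem}\label{earn}
If the instance has no solution, then under the law \eqref{law}
\[
\sum_{t=0}^\infty\s^0_s\ \ge\ \tfrac1{32}\|y_1\|^2\qquad
\forall\ p\in\ell^2_{31},\quad s=1,2 .
\]
\end{lem}

\begin{pf}
Let $\mu(t)=\min\{|e_1(t)|,|e_2(t)|\}$. Then $|w_1|=|w_2|=\mu/2$ and
$2w_s'e_s=\mu|e_s|\ge\mu^2$, so
\begin{equation}\label{mu}
\s^0_s\ge\tfrac12\mu^2+\tfrac1{16}y_2^2 .
\end{equation}
Apply Lemma~\ref{runs}(d) with modes attaining the minimum. This gives a
run with $\|p-\tilde p\|^2\le4\|\mu\|^2$. By Lemma~\ref{runs}(b),
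$|\tilde y_1|\le|\tilde y_2|$, hence
$|y_1|\le|y_2|+\sqrt2\,|p-\tilde p|$ at each time. Therefore
\[
\|y_1\|^2\le2\|y_2\|^2+4\|p-\tilde p\|^2\le2\|y_2\|^2+16\|\mu\|^2 .
\]
Dividing by $32$ and comparing with \eqref{mu} completes the proof.
\end{pf}

\subsubsection{From Quadratic Forms to Gain Bounds}\label{sec:conv}
Let $x(t)=v(t-1)$, and let $\s_s(x,v,w)$ be a rational quadratic form
such that $\s_s(0,0,w)$ is negative definite. By repeated halving one
finds a rational $\e>0$ for which the form
\[
\tfrac12|x|^2+\tfrac12|v|^2-\e\,\s_s(x,v,w)
\]
is positive definite. Diagonalize it over the rationals, and write each
coefficient as a sum of four rational squares. This represents the form
as $|C_sx+D_sv+F_sw|^2$, where the matrices are rational, computable,
and have $4(2k+q)$ rows. The matrix $F_s$ has full column rank. Since
$\|x\|=\|v\|$, the plant \eqref{plant} satisfies
\begin{equation}\label{conv}
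\|v\|^2-\|z_s\|^2=\e\,g_s(0,v,w)\qquad
\forall\ v\in\ell^2_k,\ w\in\ell^2_q .
\end{equation}
We use the same $\e$ for $s=1,2$. Then $J_s(\D)\le1$ if and only if
$g_s(0,v,\D v)\ge0$ for all $v$.

\subsubsection{Proof of Theorem \ref{two}}
Given an instance, take $v=p$, $w=(w_1,w_2)$,
\[
\s_s=\s^0_s-\tfrac1{32}y_1^2,
\]
and build the plant as in Section~\ref{sec:conv}. If the instance has no
solution, Lemma~\ref{earn} shows that case (a) holds.

Suppose that it has a solution, and that a controller $\D$ realizes
$(\s_1,\s_2)$. Take the run $p$ and the time $T$ from
Lemma~\ref{runs}(c). For $0\le t\le T$ define an input $v^t$ which
follows this run up to time $t$, and then stays in the current mode:
\[
v^t(\tau)=p(\tau)\quad(\tau\le t),\qquad
v^t(\tau)=A_{s(t)}v^t(\tau-1)\quad(\tau>t).
\]
This is a square summable run. It has $e_{s(t)}(\tau)=0$ for all
$\tau\ge t$, and $y_2\equiv0$ by Lemma~\ref{runs}(a),(c). Put
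$w^t=\D v^t$. If $w^t$ vanishes before time $t$, then
\begin{equation}\label{force}
0\le g_{s(t)}(0,v^t,w^t)=-\|w^t\|^2-\tfrac1{32}\|y_1\|^2,
\end{equation}
where $y_1$ is taken along $v^t$. Indeed, in each cross term
$w_{s(t)}'e_{s(t)}$ the first factor vanishes before time $t$, and the
second vanishes from time $t$ on. So $w^t=0$. For $t<T$, the inputs
$v^{t+1}$ and $v^t$ agree up to time $t$, and causality shows that
$w^{t+1}$ vanishes before time $t+1$. By induction from $t=0$,
\eqref{force} holds for $t=T$. This contradicts $y_1(T)\ne0$.

Thus $(\s_1,\s_2)$ is not realizable. These forms satisfy \eqref{conc},
so Theorem~\ref{calc} shows that no controller satisfies \eqref{iqc} for
any $\kappa$. By \eqref{conv}, case (b) holds. An algorithm
distinguishing (a) from (b) would therefore decide the correspondence
problem.

It remains to check the weighted bounds, for an arbitrary instance. A
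run in a constant mode has $y\equiv0$, so Lemma~\ref{runs}(d) gives
$\|y_1\|^2\le4\|e_s\|^2$ for $s=1,2$ and all $p\in\ell^2_{31}$. For
$\la_1+\la_2=1$, the linear law $w_s=\la_se_s$ yields
\[
g_\la\ge\la_1^2\|e_1\|^2+\la_2^2\|e_2\|^2-\tfrac1{32}\|y_1\|^2
\ge(\tfrac18-\tfrac1{32})\|y_1\|^2\ge0 .
\]

\subsubsection{Proof of Theorem \ref{gap}}
We add two coordinates with which the disturbance can amplify $y_1$. Let
$v=(p,d)$, where $d=(d_1,d_2)\in\RR^2$, and let
$w=(w_1,w_2,u_0,u_1,u_2)$, where $u_i\in\RR^2$. Put
\begin{align*}
f_1(t)&=\big(d_1(t)-2d_2(t-1)-y_1(t-1),\ \ d_2(t)\big),\\
f_2(t)&=\big(d_1(t),\ \ d_2(t)-2d_1(t-1)\big),\\
\s_s&=\s^0_s+2u_s'f_s-|u_1|^2-|u_2|^2-\tfrac1{2000}|u_0|^2 .
\end{align*}
Build $z_1,z_2$ from $\s_1,\s_2$ as in Section~\ref{sec:conv}, and let
$z_0=d-u_0$. For $w=0$ we have $\s_s=y_2^2/16\ge0$ and $z_0=d$. So the
zero controller has all three gains at most $1$, and $J_*\le1$.

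\medskip\noindent
{\sl If the instance has no solution, then $J_*=0$.} We have
$f_s=(I-R_s)d-\eta_s$, where $\eta_1(t)=(y_1(t-1),0)$, $\eta_2=0$, and
the operators $R_s$ satisfy $\|R_s\|=2$, $R_s^2=0$, $R_s\eta_s=0$. Hence
$d=(I+R_s)f_s+\eta_s$, and
\[
\|f_s\|\le3\|d\|+\|y_1\|,\qquad\|d\|\le3\|f_s\|+\|y_1\| .
\]
By the Cauchy--Schwarz inequality,
\[
\tfrac1{10}\|d\|^2-\|y_1\|^2\ \le\ \|f_s\|^2\ \le\
10\,(\|d\|^2+\|y_1\|^2).
\]
Use the law \eqref{law} together with $u_0=d$ and $u_s=\theta f_s$ for
$s=1,2$, where $\theta=1/200$. By Lemma~\ref{earn},
\[
g_s\ge\Big(\frac1{32}-2\theta-20\theta^2\Big)\|y_1\|^2
+\Big(\frac\theta5-20\theta^2-\frac1{2000}\Big)\|d\|^2 .
\]
The first coefficient is positive and the second is zero. Thus
$J_1\le1$ and $J_2\le1$, while $z_0\equiv0$.

\medskip\noindent
{\sl If the instance has a solution, then $J_*=1$.} Let $\D$ be any
controller with $J_1(\D)\le1$ and $J_2(\D)\le1$. Take the run $p$ from
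Lemma~\ref{runs}(c), with the alternating modes $1,2,1,2,\dots$ after
time $T$. Define $d$ recursively by $f_{s(t)}(t)=0$. Then $d(t)=0$ for
$t\le T$, and
\[
|d(T+l)|=2^{l-1}|y_1(T)|\qquad(l\ge1).
\]
For each $t\ge0$, let $v^t=(p^t,d^t)$ agree with $(p,d)$ up to time $t$.
For $\tau>t$, continue it by $p^t(\tau)=A_{s(t)}p^t(\tau-1)$ and
$f_{s(t)}(\tau)=0$. This input is square summable, because $A_{s(t)}$
has norm at most $1/2$ and $R_{s(t)}^2=0$. Along it, $y_2\equiv0$, and
both $e_{s(t)}$ and $f_{s(t)}$ vanish from time $t$ on.

Consequently, if $w^t=\D v^t$ vanishes before time $t$, then
\[
0\le g_{s(t)}(0,v^t,w^t)\le-\tfrac1{2000}\|w^t\|^2 .
\]
The induction used for Theorem~\ref{two} gives $w^t=0$ for every $t$.
Hence $z_0=d^t$ for the input $v^t$. For $t\ge T$ we have $p^t=p$, while
$\|d^t\|\to\infty$. Therefore
\[
J_0(\D)^2\ \ge\ \lim_{t\to\infty}\frac{\|d^t\|^2}{\|p\|^2+\|d^t\|^2}=1 .
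\]
An algorithm distinguishing the two cases would again decide the
correspondence problem.

\end{document}
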